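# A SHORT PROOF OF THE VALIDITY OF REVERSE AUCTION FOR INEQUALITY CONSTRAINED ASSIGNMENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified reverse auctions of Bertsekas, Castañon, and Tsaknakis for $m$ persons and $n>m$ objects are proved correct without flow networks, dual programs, or cycle decompositions. As in the original work, the auctions start from a one-to-one assignment of all persons that satisfies $\varepsilon$-complementary slackness, with $\varepsilon>0$. For asymmetric assignment and one-sided multiassignment with real benefits, they stop within $m\varepsilon$ of the optimum. For two-sided multiassignment with integer benefits and $\varepsilon<1/m$, the auction stops at an optimum. The one-sided result extends the original statement, which assumes integer benefits.

**Key words.** reverse auction, asymmetric assignment, multiassignment, complementary slackness

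**AMS subject classifications.** primary, 90C27; secondary, 90C35

## 1. Introduction

Suppose that $m$ persons are to receive distinct objects out of a stock of $n>m$, with the largest possible total benefit. In the auction algorithm [Ber79], [Ber88], persons bid up prices until each holds an object within $\varepsilon$ of his or her best choice. If the initial prices are arbitrary, a valuable object may stay unsold merely because it started out expensive. Bertsekas, Castañon, and Tsaknakis [BCT93] remove this difficulty with a *modified reverse auction*, in which the objects do the bidding.

Their main theorem is that this method is valid. It is statement (a) below, and it has two companions, for problems in which persons, or both persons and objects, may have several partners.

- **(a)** For asymmetric assignment, the auction terminates within $m\varepsilon$ of the optimum [BCT93, Prop. 7].
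- **(b)** For one-sided multiassignment with integer benefits and $\varepsilon<1/m$, it terminates at an optimum [BCT93, Prop. 9].
- **(c)** Under the same assumptions as in (b), the auction for two-sided multiassignment terminates at an optimum [BCT93, Prop. 11].

We prove all three for the original algorithms and starting conditions, with any order of bidding and any resolution of ties. No outside result is used.

The original proofs begin by converting each problem to a minimum cost flow problem. For (a), the final prices are then adjusted to give a feasible solution of the dual program. For (b) and (c), improving cycles in the network are excluded, and in (c) there are five kinds of cycle. Each algorithm also has its own induction on its own slackness conditions. Later treatments include [BeC92] and [Ber98] for asymmetric problems, and [AWF13], which follows the original plan for (b). Khosla and Anand [KhA21] give a different analysis, using alternating paths, of forward auction from zero prices.

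Our argument keeps three classical ingredients: $\varepsilon$-complementary slackness, monotonicity of the bids, and summation of the slackness inequalities [Ber79], [Ber88]. Checking an inequality at the last update of a price is also familiar from forward auction; see, e.g., [KhA21, Prop. 2]. Rounding prices with a common offset, which we use for (c), is an idea from weight-scaling algorithms, in particular that of Ramshaw and Tarjan [RaT12].

In § 2 we make one observation about reverse bids, which replaces the inductions for both (a) and (b). In § 3 we deduce (a). Termination follows from the bidding test alone, and the error bound holds because the auction ends with the $m$ most expensive objects assigned.

The larger savings come in § 4. For (b), we observe that only $m$ of the $n$ objects can contribute any error. This count replaces the cycle argument and gives the bound $m\varepsilon$ for real benefits. For (c), we observe that the profits are determined by the prices and the assignment. The branches of the algorithm then merge into one rule, and a single summation replaces the five kinds of cycle.

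## 2. Reverse auction from arbitrary prices

Let $\mathcal A$ be the set of admissible person-object pairs, with real benefits $a_{ij}$. We assume that each set $B(j)=\{i\mid (i,j)\in\mathcal A\}$ is nonempty. For $S\subseteq\mathcal A$, write $a(S)$ for the total benefit of $S$, and $d_S(i)$ and $d_S(j)$ for the numbers of its pairs that contain person $i$ and object $j$. A person or object is *unassigned* if this number is zero, and *multiassigned* if it exceeds one.

Each person has a *profit* $\pi_i$, and each object has a *price* $p_j$. We call $a_{ij}-\pi_i$ the *offer* of $i$ to $j$. Fix $\varepsilon>0$.

**DEFINITION 1.** A *starting state* consists of a set $S\subseteq\mathcal A$ that gives every person exactly one object, no two persons the same, and real vectors $\pi,p$ such that

$$a_{ij}-\pi_i\le p_j+\varepsilon\qquad\forall (i,j)\in\mathcal A,\tag{1a}$$

$$a_{ij}-\pi_i=p_j\qquad\forall (i,j)\in S.\tag{1b}$$

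A starting state is the input of all three algorithms. In practice it is the output of a forward auction.

Given an object $j$, consider the persons in $B(j)$ who are not assigned to it. Let $i_j$ be one with the highest offer, let $\beta_j$ be that offer, and let $\omega_j$ be the highest offer of the others ($-\infty$ if there are none).

**REVERSE STEP.** An unassigned object $j$ does one of two things.

- It *passes*, setting $p_j$ to a value of at least $\beta_j-\varepsilon$.
- It *bids* a real increment $\delta$ with $0\le\delta\le\beta_j-\omega_j+\varepsilon$. This sets $p_j:=\beta_j-\delta$ and $\pi_{i_j}:=\pi_{i_j}+\delta$. If $\delta>0$, the pairs containing $i_j$ leave $S$. Then $(i_j,j)$ enters $S$.

**PROPOSITION 1.** *After any finite sequence of reverse steps from a starting state, (1) holds. If the last step of object $j$ was a bid with $\delta=0$, then (1a) holds for $j$ without the term $\varepsilon$.*

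*Proof.* Offers never rise, and only the steps of $j$ change $p_j$. So it is enough to check (1a) for $j$ just after its last step, or at the start if it took none. After a pass, all offers to $j$ are at most $\beta_j\le p_j+\varepsilon$. After a bid, $i_j$ offers $p_j$ and the others offer at most $\omega_j\le p_j+\varepsilon$. If $\delta=0$, all offer at most $\beta_j=p_j$.

Equation (1b) holds for a pair when it enters $S$, and neither side changes while it remains there. □

## 3. Reverse auction for asymmetric assignment problems

Here $S$ is *feasible* if $d_S(i)=1$ for all persons and $d_S(j)\le1$ for all objects. Let $\lambda$ be the lowest price of an assigned object in the starting state. It stays fixed.

**TYPICAL ITERATION FOR ASYMMETRIC ASSIGNMENT** [BCT93, § 3]. Take an unassigned object $j$ with $p_j>\lambda$, and stop if there is none. If $\beta_j\le\lambda+\varepsilon$, then $j$ passes with $p_j:=\lambda$. Otherwise it bids

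$$\delta=\min\{\beta_j-\lambda,\ \beta_j-\omega_j+\varepsilon\}.$$

**PROPOSITION 2.** *From any starting state, this algorithm terminates with a feasible assignment within $m\varepsilon$ of the optimum. The assignment is therefore optimal if the benefits are integers and $\varepsilon<1/m$.*

*Proof.* Object $j$ bids for person $i$ only when the offer of $i$ to $j$ exceeds $\lambda+\varepsilon$, and the bid lowers that offer by $\delta\ge\varepsilon$. Since offers never rise, there are finitely many bids. An object that passes is never taken again, so the algorithm terminates.

Each bid moves one person to an unassigned object, at a price $\beta_j-\delta\ge\lambda$. Thus the final $S$ is feasible and its objects have prices of at least $\lambda$. By the stopping rule, all other prices are at most $\lambda$. Any feasible $T$ therefore uses the same persons as $S$, and $m$ objects of no greater total price. By Proposition 1,

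$$a(T)\le\sum_{(i,j)\in T}(\pi_i+p_j)+m\varepsilon\le\sum_{(i,j)\in S}(\pi_i+p_j)+m\varepsilon=a(S)+m\varepsilon.\qquad\square$$

## 4. Reverse auction for multiassignment problems

In the one-sided problem, $S$ is *feasible* if $d_S(i)\ge1$ for all persons and $d_S(j)=1$ for all objects. From now on, $\lambda$ is the largest profit in the starting state.

**TYPICAL ITERATION FOR MULTIASSIGNMENT** [BCT93, § 4]. Take an unassigned object $j$, and stop if there is none. The object bids

$$\delta=\min\{\lambda-\pi_{i_j},\ \beta_j-\omega_j+\varepsilon\}.$$

This rule keeps all profits at most $\lambda$, so $\delta\ge0$. A feasible assignment now has $n$ pairs, and summing (1a) would give an error of $n\varepsilon$. The second assertion of Proposition 1 reduces this to $m\varepsilon$.

**PROPOSITION 3.** *From any starting state, this algorithm terminates with a feasible assignment within $m\varepsilon$ of the optimum. The assignment is therefore optimal if the benefits are integers and $\varepsilon<1/m$.*

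*Proof.* Call a bid *free* if $\delta=0$, that is, if $\pi_{i_j}=\lambda$. A person with profit $\lambda$ keeps that profit and never loses an object, so a free bid is the bidder's last step. Only a free bid can give a person a second object, so every multiassigned person has profit $\lambda$.

A free bid increases $|S|$ by one. Any other bid leaves $|S|$ unchanged and raises a profit, either by at least $\varepsilon$ or to its upper bound $\lambda$. Hence the algorithm terminates. The final $S$ is feasible, and since $|S|$ has grown from $m$ to $n$, exactly $n-m$ objects have ended with a free bid.

A feasible $T$ uses every object once. It uses every person once, with $n-m$ repetitions. By Proposition 1, only $m$ objects need the term $\varepsilon$ in (1a), so

$$a(T)\le\sum_i\pi_i+(n-m)\lambda+\sum_jp_j+m\varepsilon=a(S)+m\varepsilon.$$

The equality follows from (1b), because every person repeated in $S$ has profit $\lambda$. □

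### 4.1. The two-sided problem

Now $S\subseteq\mathcal A$ is *feasible* if $d_S(i)\ge1$ for all persons and $1\le d_S(j)\le\alpha_j$ for all objects, where $\alpha_j$ is a positive integer or $\infty$. Subtracting $\lambda$ from all profits and adding it to all prices preserves (1) and merely translates the run of the algorithm. We may thus take $\lambda=0$.

Let $J$ be the set of objects with $|B(j)|\ge2$. An object outside $J$ has the same partner in every feasible assignment, so we need no condition on its price.

**DEFINITION 2.** A state $(S,\pi,p)$ is *regular* if all profits and the prices of all objects in $J$ are finite, and

$$a_{ij}-p_j\le\pi_i+\varepsilon\qquad\forall(i,j)\in\mathcal A\setminus S,\ j\in J,\tag{2a}$$

$$\pi_i=\min\{0,\ a_{ij}-p_j\}\qquad\forall(i,j)\in S,\ j\in J,\tag{2b}$$

$$\pi_i\le0\ \text{ for all } i,\text{ with equality if } i \text{ is multiassigned},\tag{2c}$$

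$$p_j\ge0\ \text{ if } j \text{ is multiassigned}.\tag{2d}$$

**PROPOSITION 4.** *Let the benefits be integers and let $\varepsilon<1/m$. Suppose that $(S,\pi,p)$ is regular, that $S$ is feasible, and that $p_j\le0$ whenever $d_S(j)<\alpha_j$. Then $S$ is optimal.*

*Proof.* Choose $\theta\in[0,1)$ such that $\lfloor\pi_i+\varepsilon+\theta\rfloor=\lfloor\pi_i+\theta\rfloor$ for every $i$. This is possible because each person excludes a set of length $\varepsilon$, and $m\varepsilon<1$. Put

$$\hat\pi_i=\lfloor\pi_i+\theta\rfloor,\qquad \hat p_j=-\lfloor-p_j+\theta\rfloor\quad(j\in J).$$

Both roundings are nondecreasing and fix zero. Apply $x\mapsto\lfloor x+\theta\rfloor$ to (2a) and to the inequality $\pi_i\le a_{ij}-p_j$ from (2b). For $j\in J$, this gives $a_{ij}\le\hat\pi_i+\hat p_j$ outside $S$ and $a_{ij}\ge\hat\pi_i+\hat p_j$ on $S$. For a feasible $T$, summing over $T\setminus S$ and $S\setminus T$ yields

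$$a(T)-a(S)\le\sum_i\hat\pi_i\,\big(d_T(i)-d_S(i)\big)+\sum_{j\in J}\hat p_j\,\big(d_T(j)-d_S(j)\big).$$

By (2c) and (2d), a negative coefficient occurs only where $d_S$ is at its lower bound $1$. A positive coefficient occurs only at an object with $d_S(j)=\alpha_j$. So no term is positive. □

**TYPICAL ITERATION FOR TWO-SIDED MULTIASSIGNMENT.** Take an object $j$ that is unassigned, or that has $d_S(j)<\alpha_j$ and $p_j>0$. Stop if there is none. If $j$ already holds all of $B(j)$, set $p_j:=0$ and call the iteration *idle*. Otherwise compute $i_j,\beta_j,\omega_j$ and proceed as follows.

1. Set $p_j:=\omega_j-\varepsilon$ if $j$ is unassigned, and $p_j:=\max\{\omega_j-\varepsilon,0\}$ if it is assigned.
2. If $j$ is unassigned or $\beta_j>0$, add $(i_j,j)$ to $S$. In that case, if $\pi_{i_j}<0$, also remove the previous pair of $i_j$.
3. Set $\pi_i:=\min\{0,a_{ij}-p_j\}$ for every person $i$ now assigned to $j$.

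By steps 1 and 2, the new price satisfies

$$p_j<\beta_j\quad\text{whenever a pair is added.}\tag{3}$$

This is the iteration (48)–(53) of [BCT93] with its branches merged. The original uses the increment $\delta=\min\{-\pi_{i_j},\beta_j-\omega_j+\varepsilon\}$ for unassigned $j$, and includes $\beta_j$ as a third term of the minimum for assigned $j$. With the price of step 1, both formulas read $\delta=\min\{-\pi_{i_j},\beta_j-p_j\}$. The updates correspond as follows.

- *Price.* The original uses the price of step 1, except that it sets $p_j:=0$ when $j$ is assigned and $\delta=\beta_j$. In that case $\omega_j\le\varepsilon$, so the two prices agree.
- *Pairs.* It adds $(i_j,j)$ if $j$ is unassigned, and otherwise if $\delta<\beta_j$ or $\delta=\beta_j>0$. The latter condition means $\beta_j>0$, because the first two terms of the minimum are nonnegative. It then removes the previous pair if $\delta>0$, which by (3) means $\pi_{i_j}<0$.
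- *Profits.* When the pair is added, it raises $\pi_{i_j}$ by $\delta$, to $\min\{0,a_{i_jj}-p_j\}$. It updates the earlier partners of $j$ as in step 3, and changes no other profit.

**PROPOSITION 5.** *From any starting state, this algorithm terminates with a feasible assignment. The assignment is optimal if the benefits are integers and $\varepsilon<1/m$.*

*Proof.* An object in $J$ always receives a finite price, since $\omega_j$ is finite when it is unassigned. It also has no idle iterations. Indeed, it is already assigned when it acquires the last missing person of $B(j)$, and then $\omega_j=-\infty$. Its price becomes zero, and it is not taken again while it holds all of $B(j)$. Thus idle iterations cannot affect regularity.

The starting state is regular. Consider a nonidle iteration from a regular state. We first show that no profit falls. For a new partner of $j$, this follows from (3) and $\pi_{i_j}\le0$. If $j$ has earlier partners, then $j\in J$, and its old price is positive and at least $\omega_j-\varepsilon$ by (2a). So its price does not rise, and by (2b) their profits do not fall.

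A person who is multiassigned after the iteration had profit zero before it, by (2c) and step 2, and therefore still does. This gives (2c). It also shows that step 3, which establishes (2b) at $j$, does not disturb (2b) elsewhere. Step 1 gives (2d).

Condition (2a) holds at $j$, since the persons not assigned to $j$ offer at most $\omega_j\le p_j+\varepsilon$ if $i_j$ was added, and at most $\beta_j\le0\le p_j$ otherwise. At the other objects in $J$ it persists because profits do not fall. This includes a removed pair, whose offer equaled its price by (2b), as its person had negative profit. Hence the state stays regular.

To prove termination, consider an iteration that adds a pair $(i,j)$. By steps 1 and 3 and by (3), at least one of the following occurs:

- $\pi_i$ ends at zero, so the pair is never removed;
- $\pi_i$ rises strictly to $a_{ij}$;
- $\pi_i$ rises by $\beta_j-\omega_j+\varepsilon\ge\varepsilon$.

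Each of the first two occurs at most once per pair. The third occurs finitely often, because $\pi_i\le0$. An iteration that adds no pair leaves $S$ unchanged and its object assigned at price zero, so at most $n$ such iterations are consecutive. The algorithm therefore terminates.

Persons never become unassigned, and no object exceeds its bound $\alpha_j$. The stopping rule now shows that $S$ is feasible and that $p_j\le0$ whenever $d_S(j)<\alpha_j$. Proposition 4 completes the proof. □

The bound $m\varepsilon$ for real benefits does not extend to this algorithm. Let $m=2$ and $0\le b\le\varepsilon<1$. For $i=1,2$, let object $i$ be admissible only for person $i$, with benefit zero. For $j\ge3$, let $\alpha_j=2$, $a_{1j}=1$, and $a_{2j}=b$. Start from $S=\{(1,1),(2,2)\}$, with $\pi=0$, $p_1=p_2=0$, and all other prices equal to one. Each object $j\ge3$ takes person 1 at price $b-\varepsilon\le0$ and is never taken again. For $b=\varepsilon$ the loss is $(n-2)\varepsilon$, which exceeds $m\varepsilon$ when $n\ge5$.

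For $b=0$, the same example has integer benefits and ends with $\pi_1+p_j<a_{1j}-\varepsilon$ for $j\ge3$. Thus condition (46a) of [BCT93], which is stated for all admissible pairs, need not be maintained on assigned pairs. This is why (2a) is imposed only outside $S$.
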